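\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}


\begin{document}

\title[A short convergence proof for randomized CGLS]{A short convergence proof for randomized conjugate gradient least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeng, Cai, Han, and Xie proved that their randomized conjugate gradient least squares (RCGLS) method contracts the expected squared error by the factor $1-\gamma_k\sigma_{\min}^2(AM^{1/2})$, where $\gamma_k\ge1$ measures the gain from conjugation. We give a short, self-contained proof of this theorem. The idea is to use the gain itself as a trial stepsize: exact line search does at least as well as the trial step, whose error is bounded by expanding one square. The proof needs no estimate of the actual stepsize and no positive definiteness of $M$. It also covers sampling distributions for which $M$ does not exist.
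\end{abstract}

\maketitle

\section{Introduction}

Consider the least-squares problem
\begin{equation}\label{LS}
\min_{x\in\R^d}\ \frac12\|Ax-b\|_2^2,\qquad 0\neq A\in\R^{n\times d},\quad b\in\R^n,
\end{equation}
where $A$ may have any shape and rank. Each step of the conjugate gradient least squares (CGLS) method \cite{HS52} evaluates a full gradient. Zeng, Cai, Han, and Xie \cite{ZCHX26} introduced a variant, RCGLS, that needs only a random sketch of the gradient. Their main result \cite[Theorem 2.4]{ZCHX26} is a linear rate in expectation. It guarantees $\gamma_k\ge1$ times the decrease guaranteed for the corresponding randomized coordinate descent (RCD) method \cite{LL10}.

The proof in \cite{ZCHX26} expresses the decrease of the error through the stepsize and then bounds the stepsize from below. The first iteration is treated separately, and so are the iterations with a zero sketched gradient, where the stepsize bound fails. The final estimate passes through $(A^\top A)^{1/2}$ and uses a lemma of Lorenz and Winkler \cite[Lemma 2.3]{LW23}, proved by truncation and monotone convergence, that an averaged matrix $M$ is positive definite. This note shows that these steps can be avoided.

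\subsection{Our contributions}
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item We prove the theorem, with the same assumption and the same convergence factor, by comparing the RCGLS step with one trial step. The estimate is the single line \eqref{key}, which holds for every iteration and every sketch. No result of \cite{ZCHX26} or of the other references is used.
\item We average the matrices $ASS^\top A^\top/\|AS\|_2^2$, which lie between $0$ and $I$. Their mean always exists, and a look at its null space replaces the lemma on $M$. The bound thereby extends to cases in which $M$ is infinite or singular; see Remark \ref{rem-M}.
\end{enumerate}

\subsection{Related work}

\subsubsection{Conjugate gradients with variable preconditioning}
Formally, RCGLS is the flexible conjugate gradient method \cite{GY99,Not00} for the normal equations, with one stored direction and a random, possibly singular, preconditioner. Bounding such a method by a comparison step is an idea of Golub and Ye \cite{GY99}; see also Knyazev and Lashuk \cite[Corollary 3.4]{KL07}. They compare with steepest descent, which here would give the theorem only with $1$ in place of $\gamma_k$. Our trial step follows the conjugated direction and is lengthened by the gain, so that $\gamma_k$ is kept.

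\subsubsection{Randomized iterative methods}
For sketch-and-project methods \cite{GR15}, Richt\'arik and Tak\'a\v{c} \cite{RT20} describe the rate by the smallest nonzero eigenvalue of an expected projector, under a null space condition called exactness. Our averaging step follows this pattern, and its null space argument is essentially that of \cite[Lemma 2.4]{ZHSX24}. The latter paper analyzes a row-sketching counterpart of RCGLS for consistent systems. Lorenz and Winkler \cite[Theorem 4.3]{LW23} bound a related method by inserting a trial value of the momentum parameter. With \cite{ZCHX26} our proof shares two elementary facts: the line search is exact, and conjugation shortens the sketched gradient by the sine of an angle.

\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|x\|_{A^\top A}=\|Ax\|_2$, and $\sigma_{\min}$ for the smallest nonzero singular value. As in \cite{ZCHX26}, $\frac00=0$. In particular,
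\[
\cos^2(u,v):=\frac{\langle u,v\rangle^2}{\|u\|_2^2\|v\|_2^2}
\]
vanishes if $u=0$ or $v=0$. For all $u$ and $v$, the orthogonal projection of $u$ onto $v^\perp$ then has squared norm $(1-\cos^2(u,v))\|u\|_2^2$.

\subsection{Organization}
Section \ref{sec-main} recalls the method and proves the theorem. Section \ref{sec-end} concludes.

\section{Randomized conjugate gradient least squares}\label{sec-main}

\subsection{The RCGLS method}
Let $S_0,S_1,\ldots\in\R^{d\times q}$ be independent samples from a distribution $\mathcal D$. Given $x^0\in\R^d$, set $p^{-1}=0$ and compute, for $k\ge0$,
\begin{equation}\label{RCGLS}
\left\{\begin{aligned}
r^k&=b-Ax^k, & g^k&=S_kS_k^\top A^\top r^k,\\
\tau_{k-1}&=-\frac{\langle Ag^k,Ap^{k-1}\rangle}{\|Ap^{k-1}\|_2^2},\qquad & p^k&=g^k+\tau_{k-1}p^{k-1},\\
\mu_k&=\frac{\|S_k^\top A^\top r^k\|_2^2}{\|Ap^k\|_2^2}, & x^{k+1}&=x^k+\mu_kp^k.
\end{aligned}\right.
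\end{equation}
This is \cite[Algorithm 1]{ZCHX26}, where $r^k$ and $Ap^k$ are maintained recursively.

\subsection{Convergence analysis}
The hypothesis on the sketches is that of \cite{ZCHX26}.

\begin{assumption}\label{ass}
For $S\sim\mathcal D$, the matrix $\E[SS^\top]$ is positive definite.
\end{assumption}

Let $\E_k$ denote expectation conditional on $S_0,\ldots,S_{k-1}$, which determine $x^k$ and $p^{k-1}$. The gain of a sketch $S$ at step $k$ and the worst-case gain are
\[
\Gamma_k(S):=\bigl(1-\cos^2(ASS^\top A^\top r^k,Ap^{k-1})\bigr)^{-1},
\qquad
\gamma_k:=\inf_{S\sim\mathcal D}\Gamma_k(S).
\]
Thus $\gamma_0=1$ and $\gamma_k\ge1$. We take the essential infimum. This gives the strongest statement, because the infimum over any set carrying $\mathcal D$ is no larger. Next, put
\[
M:=\E\left[\frac{SS^\top}{\|AS\|_2^2}\right],\qquad
W(S):=\frac{ASS^\top A^\top}{\|AS\|_2^2},\qquad
H:=\E[W(S)],
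\]
where both quotients are set to zero if $AS=0$. The matrix $W(S)$ is symmetric with eigenvalues in $[0,1]$, so $H$ always exists. If $M$ is finite, then $H=AMA^\top$.

\begin{thm}[cf.\ {\cite[Theorem 2.4]{ZCHX26}}]\label{main}
Let Assumption \ref{ass} hold and let $x^*$ solve \eqref{LS}. Then $H\ne0$, and for every $k\ge0$ the iterates \eqref{RCGLS} satisfy, almost surely,
\begin{equation}\label{rate}
\E_k\left[\|x^{k+1}-x^*\|_{A^\top A}^2\right]\le(1-\gamma_k\lambda)\,\|x^k-x^*\|_{A^\top A}^2,
\end{equation}
where $\lambda$ is the smallest nonzero eigenvalue of $H$. Whenever $M$ is finite, $\lambda=\sigma_{\min}^2(AM^{1/2})$.
\end{thm}

\begin{proof}
Put $z^k:=A(x^*-x^k)$, and let $P_k$ be the orthogonal projector onto $(Ap^{k-1})^\perp$. The normal equations give $A^\top r^k=A^\top z^k$, so \eqref{RCGLS} reads
\begin{equation}\label{image}
Ag^k=\|AS_k\|_2^2\,W(S_k)z^k,\qquad Ap^k=P_kAg^k,\qquad z^{k+1}=z^k-\mu_kAp^k.
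\end{equation}

\emph{The line search is exact.} Suppose that $P_kz^k=z^k$, as is true for $k=0$. Then $\langle z^k,Ap^k\rangle=\langle z^k,Ag^k\rangle=\|S_k^\top A^\top r^k\|_2^2$. Hence $\mu_k=\langle z^k,Ap^k\rangle/\|Ap^k\|_2^2$ is well defined and $z^{k+1}=P_{k+1}z^k$. By induction, for all $k$ we have $P_kz^k=z^k$, and $z^{k+1}$ is the shortest vector in $z^k+\R Ap^k$.

\emph{The trial step.} Write $z=z^k$, $P=P_k$, $W=W(S_k)$, and $t=\Gamma_k(S_k)$. Since $Pz=z$ and $W^2\preceq W$,
\[
\langle z,PWz\rangle=\langle z,Wz\rangle\ge\|Wz\|_2^2 .
\]
So $PWz=0$ only if $Wz=0$. The gain $t$ is therefore finite, and its definition gives $t\|PWz\|_2^2=\|Wz\|_2^2$. By \eqref{image}, $PWz$ is a multiple of $Ap^k$. Consequently,
\begin{equation}\label{key}
\|z^{k+1}\|_2^2\le\|z-tPWz\|_2^2
=\|z\|_2^2-2t\langle z,Wz\rangle+t\|Wz\|_2^2
\le\|z\|_2^2-t\langle z,Wz\rangle .
\end{equation}

\emph{Averaging.} The sketch $S_k$ is independent of the earlier ones and $t\ge\gamma_k$ almost surely, so
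\[
\E_k\left[\|z^{k+1}\|_2^2\right]\le\|z\|_2^2-\gamma_k\langle z,Hz\rangle .
\]
If $Hy=0$, then $\|S^\top A^\top y\|_2^2/\|AS\|_2^2$ has mean zero. Thus $S^\top A^\top y=0$ almost surely, and $A^\top y=0$ by Assumption \ref{ass}. Hence $H\neq0$, and $z\in\operatorname{Range}(A)$ is orthogonal to the null space of $H$. This gives $\langle z,Hz\rangle\ge\lambda\|z\|_2^2$ and proves \eqref{rate}. The last assertion follows from $H=(AM^{1/2})(AM^{1/2})^\top$.
\end{proof}

\begin{remark}
In \cite{ZCHX26} the conditional expectation is written $\E[\,\cdot\mid x^k]$. The proof there takes $\gamma_k$, which also depends on $p^{k-1}$, out of the expectation, so the current state of the algorithm is held fixed, as in \eqref{rate}. If one conditions on the vector $x^k$ alone, the tower property gives \eqref{rate} with $\E[\gamma_k\mid x^k]$ in place of $\gamma_k$, and the two agree whenever $x^k$ determines $\gamma_k$. Since $\gamma_k\ge1$ and $0<\lambda\le1$, we also obtain
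\[
\E\left[\|x^k-x^*\|_{A^\top A}^2\right]\le(1-\lambda)^k\|x^0-x^*\|_{A^\top A}^2 .
\]
\end{remark}

\begin{remark}\label{rem-M}
Assumption \ref{ass} alone does not make $M$ a finite positive definite matrix; finiteness is a separate hypothesis in \cite{LW23}. Take $A=\begin{pmatrix}1&0\end{pmatrix}$. If $S=(s_1,s_2)^\top$ is standard Gaussian, then $M_{22}=\E[s_2^2/s_1^2]=\infty$. If $S$ is uniform on the two coordinate vectors, then $AS=0$ with probability $\frac12$, and our convention gives the singular matrix $M=\operatorname{diag}(\frac12,0)$. Theorem \ref{main} applies in both cases, with $\lambda=1$ and $\lambda=\frac12$, respectively.
\end{remark}

\begin{remark}
For single-column sketches ($q=1$), the trial step loses nothing. Here $W^2=W$, so $t\|PWz\|_2^2=\|Wz\|_2^2=\langle z,PWz\rangle$. Thus $z-tPWz$ is orthogonal to $Ap^k$ and equals $z^{k+1}$, and both inequalities in \eqref{key} are equalities. If the $i$th coordinate vector is sampled with probability proportional to the squared norm of the $i$th column of $A$, then $H=AA^\top/\|A\|_F^2$, and $\lambda=\sigma_{\min}^2(A)/\|A\|_F^2$ is the constant in the RCD bound of \cite{LL10}.
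\end{remark}

\section{Concluding remarks}\label{sec-end}

The proof shows where the factor $\gamma_k$ comes from. In the $A^\top A$-geometry, conjugation preserves the inner product of the sketched gradient with the error and divides its squared length by the gain. The usual safe stepsize $1/\|AS_k\|_2^2$ can therefore be multiplied by the gain, and the guaranteed decrease grows by the same factor. As in \cite{ZCHX26}, the gain depends on the iterates, and we make no claim about its size beyond $\gamma_k\ge1$.

\end{document}
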